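# ESTIMATION IN RATIONAL COVARIANCE MODELS FROM A SINGLE REALIZATION AND APPLICATION TO AN UNCERTAINTY PRINCIPLE FOR EVOLUTIONARY SPECTRA

Claude

*Autonomous unpublished manuscript*

We show that a $T\times T$ covariance matrix which is a rational function of degree $D$ of $K$ unknown parameters can be estimated from one realization with risk $O(K\log(TD)/T)$, if the observation is a linear transform of independent sub-Gaussian variables. The loss is a bounded, affine invariant measure of relative error. No eigenvalue bound and no stability, mixing or compactness condition is needed. For $D\ge T$ the bound is optimal over the class of all such models, and no bound of this kind holds for the Kullback–Leibler loss. The estimator, which we do not claim to be computationally feasible, also satisfies an oracle inequality.

We apply this result to Gaussian moving averages whose transfer function is an arbitrary trigonometric polynomial of known degrees $K_1\ge2$ in time and $K_2\ge4$ in frequency. If $K_1K_2\le T/\log^2T$ and $T$ is large, the minimax risk for the evolutionary spectrum, in a bounded squared relative loss, is of exact order $(K_1K_2/T)^{1/2}$. This is the square root of the rate suggested by Gaussian white noise. We also estimate adaptively the spectrum of a well-conditioned process of anisotropic smoothness which is observed through an unknown rational filter with unrestricted zeros and poles.

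*AMS 2020 subject classifications.* Primary 62M15, 62H12; secondary 62C20, 62M10.

*Key words and phrases.* Single realization, affine invariant loss, oracle inequality, optimal rate of convergence, evolutionary spectrum, uncertainty principle, anisotropic smoothness classes.

## 1. Introduction

Seismic records, speech signals and economic series are usually observed only once, and their second-order structure changes while they are being observed. Priestley (1965) and Dahlhaus (1997) describe such changes by an evolutionary spectrum. Neumann and von Sachs (1997) estimate this spectrum over anisotropic Sobolev classes at nearly the rate which is optimal in Gaussian white noise. In their Remark 3.1 they explain that inference from one realization rests on a bound for the complexity of the model, and in their Remark 2.1 they propose white noise as a general benchmark.

Their theorems require more than a bound on complexity. The spectrum must be bounded away from zero and infinity, and the cumulants must be summable. Conditions of this kind are standard; see, for example, Dahlhaus and Polonik (2006). They exclude unit roots, explosive episodes and spectral zeros, and the resulting bounds deteriorate as the dynamic range of the spectrum grows. The practical importance of this effect was stressed by Dahlhaus (1988).

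We ask here whether a bound on complexity is sufficient by itself. Since the question is not specific to time series, we first study it for a general random vector in $\mathbb R^T$. We suppose that its covariance matrix is a rational function of degree $D$ of $K$ parameters, and we impose nothing on the size of the parameters or of the eigenvalues. For sub-Gaussian innovations we construct an estimator whose risk, in a bounded and affine invariant loss, is $O(K\log(TD)/T)$. For i.i.d. innovations with a fixed law of finite variance, it is uniformly consistent whenever $K\log(TD)=o(T)$.

The closest general results known to us need a bound on the strength of the dependence. Butucea, Meister and Rohde (2024) prove asymptotic equivalence of linear Gaussian covariance models and Gaussian mean models. This is a stronger conclusion, but it requires eigenvalues bounded above and below and $K^{10}\log T=o(T)$. Dagan, Daskalakis, Dikkala and Kandiros (2021) obtain entropy bounds for one observation of an Ising model, with constants that grow exponentially in the interaction strength. Results without stability are known for autoregressions, where least squares can be analyzed directly [Lai and Wei (1983); Simchowitz, Mania, Tu, Jordan and Recht (2018)].

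Our estimator is built from pairwise tests, as in Birgé (2006), and its min–max form is that of the $\rho$-estimators of Baraud, Birgé and Sart (2017) for independent data. The new ingredient is the choice of the test. We use the Gaussian score at the midpoint of two covariance matrices. It is a quadratic form of norm at most one in the innovations of either hypothesis, however ill conditioned the two matrices are.

In the second part we return to evolutionary spectra, for which the white noise benchmark turns out to be wrong. We consider transfer functions which are trigonometric polynomials of degrees $K_1$ in time and $K_2$ in frequency, and put $h=K_1K_2/T$. The covariance matrix can be estimated with risk $O(h\log T)$. But for $K_1\ge2$, $K_2\ge4$ and small $h$, it determines the spectrum only up to a squared relative error of order $\sqrt h$ in the worst case. We prove matching upper and lower bounds, and so give Priestley's uncertainty principle the form of an exact minimax rate. Finally, we show that the rate of Neumann and von Sachs (1997) survives in relative error, up to a term $(q+1)\log(T)/T$, when a well-conditioned process is passed through an arbitrary unknown rational filter of order $q$.

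Section 2 treats general covariance models and Section 3 evolutionary spectra. All proofs are given in Section 4.

## 2. Optimal estimation in rational covariance models

Throughout, $T\ge2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $S^+$ for the Moore–Penrose inverse and $S^{+/2}$ for its square root. The letters $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless stated otherwise.

### 2.1. The loss, the models and the innovations

For $a,b\ge0$ let $\rho(a,b)=|a-b|/(a+b)$, with $\rho(0,0)=0$. Since $\rho(a,b)=\tanh(|\log(a/b)|/2)$, this is a metric. We use the following matrix version.

**DEFINITION 2.1.** For positive semidefinite Hermitian matrices $\Sigma_1,\Sigma_2$ put
$$S=\Sigma_1+\Sigma_2,\qquad J=S^{+/2}(\Sigma_2-\Sigma_1)S^{+/2},\qquad d(\Sigma_1,\Sigma_2)=\|J\|_F .$$

We have $\|J\|\le1$, so the loss $d^2/T$ lies in $[0,1]$. If $\Sigma_1$ is invertible and $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2$, then $d^2=\sum_i\rho^2(\lambda_i,1)$. When all $\lambda_i$ are near one, this agrees to leading order with the Gaussian Kullback–Leibler divergence.

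**LEMMA 2.1.**

(i) *We have $d(\Sigma_1,\Sigma_2)=\max\{\|F^*(\Sigma_2-\Sigma_1)F\|_F:\ \|F^*SF\|\le1\}$, where $F$ may have any number of columns. In particular, $\|\Sigma_2-\Sigma_1\|_F\le\|S\|\,d(\Sigma_1,\Sigma_2)$, and $d(R\Sigma_1R^*,R\Sigma_2R^*)=d(\Sigma_1,\Sigma_2)$ for invertible $R$.*

(ii) *If the quadratic forms of $\Sigma_i$ and $\tilde\Sigma_i$, $i=1,2$, agree on a common subspace of codimension $k$, then $d^2(\tilde\Sigma_1,\tilde\Sigma_2)\le d^2(\Sigma_1,\Sigma_2)+2k$.*

(iii) *For each $\eta>0$ there is a subspace of codimension at most $d^2(\Sigma_1,\Sigma_2)/\eta^2$ on which $\rho(x^*\Sigma_1x,x^*\Sigma_2x)\le\eta$.*

(iv) *$d^2(\Sigma_1,\Sigma_3)\le8d^2(\Sigma_1,\Sigma_2)+8d^2(\Sigma_2,\Sigma_3)$.*

By (iii), an estimate with small loss gives the variances of all linear statistics in a large subspace with small relative error, including very small variances. The idea of neglecting perturbations of low rank together with perturbations of small norm is familiar from the theory of Toeplitz matrices [Tyrtyshnikov (1996)].

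**DEFINITION 2.2.** A *rational model* with $K\ge1$ parameters and degree $D\ge1$ is a set
$$\mathscr M=\{P(\theta)/P_0(\theta):\theta\in\Theta\}$$
of real positive semidefinite $T\times T$ matrices. Here $\Theta\subseteq\mathbb R^K$ is semialgebraic, $P_0$ and the entries of $P$ are polynomials of degree at most $D$, and $P_0\ne0$ on $\Theta$.

Linear covariance models have $D=1$, and linear models for the inverse covariance have $D\le T$. ARMA recursions started at zero, with time-varying coefficients which are affine in $\theta$, have $D\le2T$. In none of these examples do the parameters have to be bounded or identifiable.

**DEFINITION 2.3.** A random vector $\varepsilon\in\mathbb R^n$ is *$\nu$-white*, $\nu\ge1$, if for all symmetric $M$ and all $x>0$
$$P\big(|\varepsilon^\top M\varepsilon-\operatorname{tr}M|>\nu(\|M\|_F\sqrt x+\|M\|x)\big)\le2e^{-x}.\tag{2.1}$$

By the Hanson–Wright inequality [Rudelson and Vershynin (2013), Theorem 1.1], independent centered variables with variance one and sub-Gaussian norm at most $\tau$ form a $C\tau^2$-white vector.

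**LEMMA 2.2.** *Let $\varepsilon\in\mathbb R^n$ be $\nu$-white.*

(i) *Every $T\times n$ matrix $B$ with $n\ge T$ can be written as $(BB^\top)^{1/2}O$ with $OO^\top=I$, and $O\varepsilon$ is $\nu$-white.*

(ii) *$\mathbb E|N\varepsilon|^2\le C\nu\|N\|_F^2$ for every matrix $N$.*

(iii) *The vector $(\varepsilon,1)\in\mathbb R^{n+1}$ is $C\nu$-white.*

Part (iii) allows us to treat an unknown trend or unknown starting values as one more column of $B$.

### 2.2. The estimator and its rate of convergence

Given the observation $X\in\mathbb R^T$, we compare two candidates by
$$Q(\Sigma_1,\Sigma_2)=X^\top S^+(\Sigma_2-\Sigma_1)S^+X-\tfrac12\operatorname{tr}\{S^+(\Sigma_2-\Sigma_1)\},\qquad S=\Sigma_1+\Sigma_2 .$$
This statistic is antisymmetric, and its mean is $-d^2(\Sigma_1,\Sigma_2)/2$ if $\mathbb EXX^\top=\Sigma_1$.

Let $(\mathscr M_m)$ be a finite collection of rational models, where $\mathscr M_m$ has $K_m$ parameters and degree $D_m$. Choose weights with $\sum_me^{-w_m}\le1$ and put $\Delta_m=K_m\log(TD_m)+w_m$. We suppose that
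$$X=B(\varepsilon+e),\qquad BB^\top=\Sigma_0,\tag{2.2}$$
where $B$ is a nonrandom $T\times n$ matrix, $n\ge T$, and $\varepsilon$ is $\nu$-white. The random vector $e$ describes the failure of the model. It is arbitrary and may depend on $\varepsilon$.

**PROPOSITION 2.1.** *There is an absolute constant $C_1\ge1$ such that, under (2.2) and for every $x>0$, with probability at least $1-e^{-x}$,*
$$Q(\Sigma_0,\Sigma)\le-\tfrac14d^2(\Sigma_0,\Sigma)+C_1\{\nu^2(\Delta_m+x)+|e|^2\}\quad\text{for all $m$ and all }\Sigma\in\mathscr M_m .$$

Put $\operatorname{pen}(m)=2C_1\nu^2\Delta_m$ and, for $\Sigma\in\mathscr M_m$,
$$\Upsilon(m,\Sigma)=\operatorname{pen}(m)+\sup_{m',\ \Sigma'\in\mathscr M_{m'}}\{Q(\Sigma,\Sigma')-\operatorname{pen}(m')\}\ \ge0 .$$
Our estimator is any pair $(\hat m,\hat\Sigma)$, together with a parameter value for $\hat\Sigma$, such that
$$\Upsilon(\hat m,\hat\Sigma)\le\inf\Upsilon+1.\tag{2.3}$$
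This condition is semialgebraic in $X$ and the parameter. Hence a semialgebraic, and therefore measurable, choice exists [van den Dries (1998), Chapter 6].

**THEOREM 2.1.** *Suppose that (2.2) holds with $\Sigma_0\in\mathscr M_{m_0}$. Then, with probability at least $1-e^{-x}$,*
$$d^2(\hat\Sigma,\Sigma_0)+\operatorname{pen}(\hat m)\le C\{\nu^2(\Delta_{m_0}+x)+|e|^2\}.$$
*The expectation of the left-hand side is at most $C(\nu^2\Delta_{m_0}+\mathbb E|e|^2)$. In particular, for a single model and $e=0$,*
$$\mathbb E\,d^2(\hat\Sigma,\Sigma_0)/T\le C\nu^2K\log(TD)/T .$$

The term $e$ yields two extensions. In the first, the true covariance need not belong to any of the models.

**COROLLARY 2.1.** *Let $X=B\varepsilon$ with $\varepsilon\in\mathbb R^n$ $\nu$-white, $n\ge T$ and $\Sigma=BB^\top$ arbitrary. Then*
$$\mathbb E\,d^2(\hat\Sigma,\Sigma)\le C\nu^2\inf\big\{\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F^2+\Delta_m\big\},$$
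*where the infimum is over all $m$ and all invertible $\Sigma_0\in\mathscr M_m$.*

For a single model the penalty cancels, so the estimator does not depend on $\nu$.

**COROLLARY 2.2.** *Consider a single model $\mathscr M$. Let $X=B\xi$ with $\Sigma=BB^\top\in\mathscr M$, where $\xi_1,\dots,\xi_n$, $n\ge T$, are independent and centered with variance one. Then*
$$\frac{\mathbb E\,d^2(\hat\Sigma,\Sigma)}T\le C\inf_{\tau\ge1}\Big\{\tau^4\frac{K\log(TD)}T+\max_i\mathbb E\,\xi_i^2I(|\xi_i|>\tau)\Big\}.$$

Thus $K\log(TD)=o(T)$ gives uniform consistency for every fixed innovation law with finite variance. We next show that, in this generality, neither the rate nor the boundedness of the loss can be given up.

**THEOREM 2.2.** *Let $X\sim N(0,\Sigma)$.*

(i) *For all $K\ge1$ and $D\ge T$ there is a rational model with $K$ parameters and degree $D$ on which the minimax risk for $d^2/T$ is at least $c\min\{1,K\log(TD)/T\}$.*

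(ii) *Let $\ell\ge0$ satisfy $\ell(0)=\infty$ and $\ell(\lambda)\to\infty$ as $\lambda\to0$ and as $\lambda\to\infty$. There is a model of invertible matrices with $K=D=2$ on which the minimax risk for the loss $\sum_i\ell(\lambda_i(\Sigma^{-1}\hat\Sigma))$ is infinite.*

Part (ii) covers the Kullback–Leibler divergence in both directions.

## 3. Estimation of evolutionary spectra of arbitrary dynamic range

We equip $[0,1]\times[0,2\pi)$ with the uniform probability measure and write $\|\cdot\|_2$ for its $L_2$-norm. Spectra are normalized so that white noise of variance one has spectrum one. The counterpart of $d^2/T$ is
$$L(f_1,f_2)=\|\rho(f_1,f_2)\|_2^2 .$$
For functions with values in a fixed compact subset of $(0,\infty)$, this is equivalent to the squared $L_2$-distance.

### 3.1. Polynomial transfer functions and the uncertainty principle

Let
$$X_t=\sum_{|s|\le K_2}a_s(t/T)\,\varepsilon_{t-s},\qquad t=1,\dots,T,\tag{3.1}$$
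where $a_s(u)=\sum_{|k|\le K_1}c_{ks}e^{2\pi iku}$ is real valued and $K_1,K_2\ge1$. The transfer function and the evolutionary spectrum, in the sense of Priestley and Dahlhaus, are
$$A(u,\omega)=\sum_sa_s(u)e^{-i\omega s},\qquad f=|A|^2 .$$
Let $\mathscr A(K_1,K_2)$ be the set of all such $A$. Write $\Sigma(A)$ for the covariance matrix of (3.1) under orthonormal innovations, and put
$$h=K_1K_2/T,\qquad N=(K_2T/K_1)^{1/2}.$$

The matrices $\Sigma(A)$ form a rational model of degree two, so Theorem 2.1 applies. The difficulty is to pass from the covariance to the spectrum. Approximations with a small additive error are of no use here, because $f$ may be exponentially small on large sets. We need multiplicative control of $A$ near a typical point.

For $z=(u,\omega)$ with $A(z)\ne0$ and $\zeta\in\mathbb C^2$, let
$$F_z(\zeta)=A(u+N\zeta_1/T,\ \omega+\zeta_2/N)/A(z).$$
Let $\delta(z)$ be the least $\delta\ge0$ such that $|F_z(\zeta)|\le\exp(1+\delta^2|\zeta|^2)$ for all $\zeta$. At zeros of $A\not\equiv0$ put $\delta(z)=\infty$. For $A\equiv0$ put $F_z\equiv1$ and $\delta\equiv0$.

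**LEMMA 3.1.** *If $z$ is uniformly distributed, then $\mathbb E\min\{1,\delta^2(z)\}\le C\sqrt h$ for every $A\in\mathscr A(K_1,K_2)$.*

Where $\delta(z)$ is small, the transpose of the filter (3.1) acts on a Gaussian wave packet of length $N$ nearly as multiplication by $A(z)$. Wave packets are a classical tool [Córdoba and Fefferman (1978)], and this window length is the one recommended by Riedel (1993). Lemma 3.1 makes the method uniform over all coefficients.

**PROPOSITION 3.1.** *For all $A_1,A_2\in\mathscr A(K_1,K_2)$,*
$$L(|A_1|^2,|A_2|^2)\le C\big\{d^2(\Sigma(A_1),\Sigma(A_2))/T+\sqrt h\big\}.$$

The last term cannot be reduced.

**PROPOSITION 3.2.** *There is an absolute constant $h_0>0$ such that, if $K_1\ge2$, $K_2\ge4$ and $h\le h_0$, then some $A_1,A_2\in\mathscr A(K_1,K_2)$ satisfy*
$$\Sigma(A_1)=\Sigma(A_2)\qquad\text{and}\qquad L(|A_1|^2,|A_2|^2)\ge c\sqrt h .$$

Let $\hat A$ be the transfer function selected by (2.3) in this single model.

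**THEOREM 3.1.**

(i) *If the innovations in (3.1) are $\nu$-white, then, uniformly in $A\in\mathscr A(K_1,K_2)$,*
$$\mathbb E\,d^2(\Sigma(\hat A),\Sigma(A))/T\le C\nu^2h\log T,\qquad \mathbb E\,L(|\hat A|^2,f)\le C(\nu^2h\log T+\sqrt h).$$

(ii) *If the innovations are independent standard normal, $K_1\ge2$, $K_2\ge4$ and $h\le\min\{h_0,\log^{-2}T\}$, then*
$$c\sqrt{K_1K_2/T}\ \le\ \inf_{\hat f}\ \sup_{A\in\mathscr A(K_1,K_2)}\mathbb E\,L(\hat f,f)\ \le\ C\sqrt{K_1K_2/T}.$$

**REMARK 3.1.** The lower bound holds for any number of independent realizations, so it is not caused by sampling error. The two spectra of Proposition 3.2 satisfy $T\|\log f_1-\log f_2\|_2^2\ge c\sqrt T$. They can therefore be distinguished consistently in white noise with drift $\log f$ and noise level of order $T^{-1/2}$, although they belong to the same Gaussian time series. Hence the equivalence found by Butucea, Meister and Rohde (2024) does not extend to spectra with arbitrary dynamic range, even on the fixed finite-dimensional class $\mathscr A(2,4)$.

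### 3.2. Adaptive estimation behind an unknown filter

We now turn to a nonparametric problem. Let $\omega_j=2\pi j/T$. The *symbol* of a $T\times T$ matrix $H$ is the step function
$$\sigma_H(u,\omega)=\sum_{t'}H_{tt'}e^{i\omega_j(t'-t)},\qquad u\in\big(\tfrac{t-1}T,\tfrac tT\big],\quad\omega\in[\omega_j,\omega_{j+1}).$$
By Parseval's identity, $\|\sigma_H\|_2^2=\|H\|_F^2/T$. For $g\in L_2$, let $\operatorname{Op}(g)$ be the matrix whose symbol is the cellwise average of $g$.

**ASSUMPTION 1.** We have $Y=(Y_1,\dots,Y_T)^\top=\Gamma^{1/2}\varepsilon$, where $\varepsilon$ is $\nu$-white. For some $\kappa\in(0,1)$ and some function $g$:

(a) the eigenvalues of $\Gamma$ and the values of $g$ lie in $[\kappa,1/\kappa]$;

(b) $\sup_\omega TV_{[0,1]}(g(\cdot,\omega))\le1/\kappa$ and $\|\sigma_\Gamma-g\|_2^2\le\log(T)/(\kappa T)$.

Part (b) says that $Y$ is locally stationary with spectrum $g$. It follows from Assumption 2(a)–(c) of Neumann and von Sachs (1997), by a variant of their Theorem 3.1.

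**LEMMA 3.2.** *Let $\Gamma_{tt'}=(2\pi)^{-1}\int A(t/T,\omega)\overline{A(t'/T,\omega)}e^{i\omega(t-t')}d\omega$. Suppose that $A$ is bounded, has uniformly bounded variation in each variable and has bounded Vitali variation. Then Assumption 1(b) holds with $g=|A|^2$ and some $\kappa$ independent of $T$.*

We observe $X_1,\dots,X_T$, where
$$\sum_{s=0}^qa_sX_{t-s}=\sum_{s=0}^qb_sY_{t-s},\qquad a_0=1,\quad b\ne0.\tag{3.2}$$
The order $q<T$ and the real coefficients are unknown and unrestricted. The starting values $X_t,Y_t$, $t\le0$, are independent of $\varepsilon$ and otherwise arbitrary. The target is
$$f(u,\omega)=|r(\omega)|^2g(u,\omega),\qquad r(\omega)=\sum_sb_se^{-i\omega s}\Big/\sum_sa_se^{-i\omega s}.$$
For an unstable filter, $f$ is a pseudo-spectrum and need not be integrable.

Write (3.2) as $\Phi X=\Psi Y+v$. Here $\Phi$ and $\Psi$ are lower triangular Toeplitz matrices, and $v$ is supported on the first $q$ coordinates. Let $(\mu_i)_{i\ge1}$ be a real orthonormal basis of $L_2$. Put $c_\kappa=(\kappa+1/\kappa)/2$ and
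$$\varphi(x)=c_\kappa+\frac{x-c_\kappa}{1+\{2\kappa(x-c_\kappa)\}^{2T}} .$$
This rational function takes values in $[\kappa/2,2/\kappa]$ and is close to the identity on $[\kappa,1/\kappa]$. For $0\le q<T$ and $\Lambda\subseteq\{1,\dots,2^T\}$, the model $\mathscr M_{q,\Lambda}$ consists of the matrices
$$\Phi^{-1}\{\Psi\varphi(H_\beta)\Psi^\top+vv^\top\}\Phi^{-\top},\tag{3.3}$$
where $H_\beta$ is the real symmetric part of $\operatorname{Op}(\sum_{i\in\Lambda}\beta_i\mu_i)$. Its parameters are $a$, $b\neq0$, $v$ and $\beta$. We use the weights $w_{q,\Lambda}=\log T+2+2\sum_{i\in\Lambda}\log i$.

The rule (2.3) selects an order $\hat q$, a filter $\hat r$ and a matrix $\hat\Gamma=\varphi(H_{\hat\beta})$. We set
$$\hat f=|\hat r|^2(\operatorname{Re}\sigma_{\hat\Gamma})_+ .$$
This estimator depends only on $\nu$, $\kappa$ and the basis.

**THEOREM 3.2.** *Suppose that Assumption 1 and (3.2) hold, and let $g=\sum_i\theta_i\mu_i$. Then*
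$$\mathbb E\,L(\hat f,f)\le C_{\nu,\kappa}\Big[\frac{(q+1)\log T}T+\sum_i\min\Big\{\theta_i^2,\frac{\log(iT)}T\Big\}\Big].$$

Now take the tensor product wavelet basis $\mathscr B$ of Neumann and von Sachs (1997), rescaled to our rectangle and ordered by the sum $j_1+j_2$ of the two scale indices. Let $\mathscr F$ be a ball for the anisotropic Sobolev norm $\sum_{i=1}^2(\|g\|_{p_i}+\|\partial_i^{m_i}g\|_{p_i})$. Here $m_i\ge1$, $p_i\ge1$, $m_i>1/p_i$, and the wavelets have at least $\max\{m_1,m_2\}$ continuous derivatives and vanishing moments. Lemmas 2.2 and 2.3 of that paper give, uniformly on $\mathscr F$ and for some $\gamma>0$,
$$\sum_i\min\{\theta_i^2,\eta\}=O(\eta^\vartheta),\qquad\sum_{j_1+j_2>J}\theta_i^2=O(2^{-\gamma J}),\qquad\vartheta=\frac{2m_1m_2}{2m_1m_2+m_1+m_2}.\tag{3.4}$$

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.2, uniformly in $g\in\mathscr F$, in the filter and in the starting values,*
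$$\mathbb E\,L(\hat f,f)=O\big((\log(T)/T)^\vartheta+(q+1)\log(T)/T\big).$$

**REMARK 3.2.** The first term is the rate obtained by Neumann and von Sachs (1997) for spectra bounded above and below. Their estimator is easy to compute, and their cumulant condition allows heavier tails than (2.1). Our results concern statistical attainability only. We do not give an efficient algorithm for (2.3).

## 4. Proofs

**PROOF OF LEMMA 2.1.** (i) We have $F^*(\Sigma_2-\Sigma_1)F=(S^{1/2}F)^*J(S^{1/2}F)$ and $\|S^{1/2}F\|\le1$. Equality holds for $F=S^{+/2}$. The two consequences follow by taking $F$ proportional to $I$ and by replacing $F$ with $R^*F$.

(ii) Let $V$ be the subspace. Let $\Pi$ be the orthogonal projection onto $\{y:\tilde S^{+/2}y\in V\}$, which has codimension at most $k$. Part (i) with $F=\tilde S^{+/2}\Pi$ gives
$$d^2(\Sigma_1,\Sigma_2)\ge\|\Pi\tilde J\Pi\|_F^2\ge\|\tilde J\|_F^2-2\|(I-\Pi)\tilde J\|_F^2\ge\|\tilde J\|_F^2-2k .$$

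(iii) Let $n_{12}(\eta)\le d^2/\eta^2$ be the number of eigenvalues of $J$ of modulus greater than $\eta$. Take the vectors $x$ for which $S^{1/2}x$ is orthogonal to the corresponding eigenvectors.

(iv) Conversely, suppose that $\rho(x^*\Sigma_1x,x^*\Sigma_2x)\le\eta$ on a subspace of codimension $k$. The image under $S^{+/2}$ of the span of the eigenvectors with eigenvalue above $\eta$ meets this subspace only in zero. The same holds for the eigenvalues below $-\eta$. Hence $n_{12}(\eta)\le2k$. Since $\rho$ is a metric, it follows that $n_{13}(2\eta)\le2n_{12}(\eta)+2n_{23}(\eta)$. Now use $d^2=\int_0^\infty2\eta\,n(\eta)\,d\eta$. □

**PROOF OF LEMMA 2.2.** Part (i) follows from the polar decomposition, since $M\mapsto O^\top MO$ preserves the trace and both norms. For (ii), integrate (2.1) with $M=N^\top N$.

For (iii), a centered quadratic form in $(\varepsilon,1)$ equals $\varepsilon^\top M_1\varepsilon-\operatorname{tr}M_1+2m^\top\varepsilon$, where $M_1$ and $m$ are blocks of $M$. We may assume $x\ge\log2$. Apply (2.1), at level $2x$, to $M_1$ and to $mm^\top$. The second application gives $|m^\top\varepsilon|\le C|m|\sqrt{\nu x}$. □

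**PROOF OF PROPOSITION 2.1.** By Lemma 2.2(i) we may assume $B=\Sigma_0^{1/2}$. For $\Sigma\in\mathscr M_m$, let $S$, $J$ and $d$ refer to the pair $(\Sigma_0,\Sigma)$. Put $U=S^{+/2}\Sigma_0^{1/2}$ and $M=U^\top JU$. Then $UU^\top=(\Pi-J)/2$, where $\Pi$ is the projection onto the range of $S$. Consequently
$$\|M\|\le1,\qquad\|M\|_F\le d,\qquad\operatorname{tr}M=(\operatorname{tr}J-d^2)/2,$$
and
$$Q(\Sigma_0,\Sigma)=(\varepsilon+e)^\top M(\varepsilon+e)-\operatorname{tr}M-d^2/2.\tag{4.1}$$

We first construct a net for the matrices $M$. The range of $\Sigma-\Sigma_0$ lies in that of $S$. Therefore $M$ is the limit, as $\eta\downarrow0$, of
$$M_\eta=\Sigma_0^{1/2}(S+\eta I)^{-1}(\Sigma-\Sigma_0)(S+\eta I)^{-1}\Sigma_0^{1/2},$$
and again $\|M_\eta\|\le1$. With $G=P+P_0(\Sigma_0+\eta I)$, Cramer's rule gives
$$M_\eta=P_0\,\Sigma_0^{1/2}\operatorname{adj}(G)(P-P_0\Sigma_0)\operatorname{adj}(G)\Sigma_0^{1/2}\big/(\det G)^2 .$$
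Numerator and denominator are polynomials in $(\theta,\eta)$ of degree at most $4TD_m$.

Compare each entry of $M_\eta$ with each point of $T^{-2}\mathbb Z\cap[-1,1]$. The outcomes are the signs of at most $3T^4$ polynomials. By Warren's (1968) theorem, $s$ polynomials of degree at most $\Delta$ in $k$ real variables have at most $(8e\Delta s)^k$ sign vectors in $\{-1,0,1\}^s$. See Goldberg and Jerrum (1995) for this form of the theorem and its use in learning theory, and Zhang and Kileel (2023) for related covering bounds.

Choose one matrix $M_\eta$ for each sign vector which occurs. We obtain a finite set $\mathscr N_m$ with $\log\#\mathscr N_m\le CK_m\log(TD_m)$. Every $M_\eta$, and hence every $M$, lies within Frobenius distance $1/T$ of some $N\in\mathscr N_m$.

Put $y_0=x+\log6$ and $y_m=y_0+w_m+\log\#\mathscr N_m$. Apply (2.1) to $I$, to each $N$ and to each $N^2$. With probability at least $1-e^{-x}$, we have $|\varepsilon|^2\le3\nu Ty_0$ and, for all $m$ and all $N\in\mathscr N_m$,
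$$\max\big\{\varepsilon^\top N\varepsilon-\operatorname{tr}N,\ |N\varepsilon|^2-\|N\|_F^2\big\}\le\nu(\|N\|_F\sqrt{y_m}+y_m).$$
If $N$ approximates $M$, then $\|N\|_F\le d+1$, and on this event
$$|\varepsilon^\top(M-N)\varepsilon|+|\operatorname{tr}(M-N)|+|(M-N)\varepsilon|^2\le C\nu y_0 .$$
Hence
$$\varepsilon^\top M\varepsilon-\operatorname{tr}M\le d^2/8+C\nu^2y_m,\qquad|M\varepsilon|^2\le C(d^2+\nu^2y_m).$$
The terms of (4.1) which contain $e$ are at most
$$2|M\varepsilon||e|+|e|^2\le d^2/8+\nu^2y_m+C|e|^2 .$$
Since $y_m\le C(\Delta_m+x)$, the assertion follows. □

**PROOF OF THEOREM 2.1.** Put $R=C_1(\nu^2x+|e|^2)$. On the event of Proposition 2.1 we have $\Upsilon(m_0,\Sigma_0)\le\operatorname{pen}(m_0)+R$. By the antisymmetry of $Q$,
$$\Upsilon(\hat m,\hat\Sigma)\ge\operatorname{pen}(\hat m)-Q(\Sigma_0,\hat\Sigma)-\operatorname{pen}(m_0)\ge\tfrac14d^2(\hat\Sigma,\Sigma_0)+\tfrac12\operatorname{pen}(\hat m)-R-\operatorname{pen}(m_0).$$
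Together with (2.3), this gives
$$\tfrac14d^2(\hat\Sigma,\Sigma_0)+\tfrac12\operatorname{pen}(\hat m)\le2\operatorname{pen}(m_0)+2R+1 .$$
Since $\Delta_{m_0}\ge\log2$, this is the first assertion. Integration over $x$ gives the others. □

**PROOF OF COROLLARY 2.1.** Put $W=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$. By Lemma 2.2(i), $\Sigma_0^{-1/2}X=W^{1/2}\tilde\varepsilon$ with $\tilde\varepsilon$ $\nu$-white. So $X=\Sigma_0^{1/2}(\tilde\varepsilon+e)$ with $e=(W^{1/2}-I)\tilde\varepsilon$, and $\mathbb E|e|^2\le C\nu\|W-I\|_F^2$. Also $d(\Sigma,\Sigma_0)\le\|W-I\|_F$. Apply Theorem 2.1 and Lemma 2.1(iv). □

**PROOF OF COROLLARY 2.2.** Fix $\tau$ and let $\eta$ be the maximum in the statement. Since $d^2\le T$, we may assume $\eta\le1/4$.

Let $\xi_i'$ be $\xi_iI(|\xi_i|\le\tau)$ minus its mean, and let $s_i^2$ be its variance. Then $\mathbb E(\xi_i-\xi_i')^2\le\eta$ and $|1-s_i|\le\sqrt\eta$. The variables $\xi_i^*=\xi_i'/s_i$ are bounded by $4\tau$ and satisfy $\mathbb E(\xi_i-\xi_i^*)^2\le4\eta$.

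Write $B=\Sigma^{1/2}O$. Then $X=\Sigma^{1/2}(\varepsilon+e)$, where $\varepsilon=O\xi^*$ is $C\tau^2$-white and $e=O(\xi-\xi^*)$. The coordinates of $\xi-\xi^*$ are centered and independent, so $\mathbb E|e|^2\le4\eta T$. Apply Theorem 2.1. □

**PROOF OF THEOREM 2.2.** (i) Let $n=\lfloor\log_2D\rfloor$. Each binary digit of $\theta\in\{0,\dots,2^n-1\}$ is given by an interpolating polynomial of degree less than $D$. Hence the diagonal matrices with the first $\min\{T,Kn\}$ entries in $\{1,2\}$ and the others equal to one form a rational model.

On this model, $9d^2$ is the Hamming distance. By Lemma 2.1(iv), replacing an estimator by a nearest element of the model multiplies its loss by at most 16. Under the uniform prior, each free entry is misclassified with probability at least $c$. Finally, $n\ge c\log(TD)$.

(ii) Let $X=(\varepsilon_1,\beta\varepsilon_1+\sigma\varepsilon_2,\varepsilon_3,\dots,\varepsilon_T)$ with $\beta\in\mathbb R$ and $\sigma>0$. Then $\det\Sigma=\sigma^2$. Suppose that some estimator has bounded risk. Then there is an $R$ such that
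$$P(R^{-1}\le\det\hat\Sigma/\sigma^2\le R)\ge3/4\quad\text{for all }\beta,\sigma .$$
This gives a test of $\sigma=1$ against $\sigma=2R$ whose error probabilities are at most $1/4$ for all $\beta$.

Now let $\beta\sim N(0,\tau^2)$. Given $X_1$, the variable $X_2$ is $N(0,\tau^2X_1^2+\sigma^2)$. The total variation distance between the two mixtures therefore tends to zero as $\tau\to\infty$, a contradiction. □

**PROOF OF LEMMA 3.1.** We may assume $A\not\equiv0$.

*Step 1: One variable.* Let $p\not\equiv0$ be a complex trigonometric polynomial of degree at most $K$, and let $\tau$ be uniform on $[0,2\pi)$. We claim that, for real or purely imaginary $w$,
$$P\big(\big|\log|p(\tau+w)/p(\tau)|\big|>\lambda\big)\le CK|w|/\lambda.\tag{4.2}$$
Write $p(\tau)=p_0e^{im\tau}\prod_{j\le n}(e^{i\tau}-r_j)$ with $|m|\le K$ and $n\le2K$.

First let $w$ be real. Put $b_j=\bar r_j$ if $|r_j|<1$ and $b_j=1/r_j$ otherwise. The logarithm in (4.2) equals $\operatorname{Re}G(e^{i\tau})$, where
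$$G(y)=\sum_j\{\log(1-b_je^{iw}y)-\log(1-b_jy)\}.$$
This function belongs to the Hardy space $H^2$ and vanishes at zero. Kolmogorov's weak-type inequality for conjugate functions [Katznelson (2004), Chapter III] gives
$$P(|\operatorname{Re}G|>\lambda)\le C\,\mathbb E|\operatorname{Im}G|/\lambda .$$
Each function $\arg(1-b_je^{i\tau})$ has total variation at most $2\pi$ over a period. Hence $\mathbb E|\operatorname{Im}G|\le n|w|$, and (4.2) follows.

Now let $w=iv$ and $y=e^{i\tau-v}$. Then
$$-\frac{\partial}{\partial v}\log|y-r_j|=\frac12+\frac{|y|^2-|r_j|^2}{2|y-r_j|^2}.$$
Up to sign, the last term is half a Poisson kernel. So the right-hand side has mean absolute value at most one. The logarithm in (4.2) thus has mean absolute value at most $3K|v|$, and Markov's inequality proves (4.2).

*Step 2: Two variables.* Decompose a shift in $\mathbb C^2$ into four real or imaginary coordinate shifts. Each shifted function is again a trigonometric polynomial of the same degrees. Since $K_1N/T=K_2/N=\sqrt h$, (4.2) and Fubini's theorem give
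$$P(\log|F_z(\zeta)|>\lambda)\le C\sqrt h\,|\zeta|/\lambda.\tag{4.3}$$

*Step 3: A maximal inequality.* The function $V(\zeta)=(\log|F_z(\zeta)|-\lambda/2)_+$ is continuous and subharmonic on $\mathbb R^4$. We use the sub-mean-value inequality
$$\sup_{|\zeta|\le R}V^{1/2}\le CR^{-4}\int_{|\zeta|\le2R}V^{1/2},\tag{4.4}$$
which goes back to Hardy and Littlewood; compare Fefferman and Stein (1972).

To verify it, let $\zeta_*$ maximize $(2R-|\zeta|)^8V(\zeta)$ on the larger ball. We may assume that the maximum is positive. Put $r=(2R-|\zeta_*|)/2$. On the ball of radius $r$ about $\zeta_*$ we have $V\le2^8V(\zeta_*)$. Subharmonicity gives
$$V(\zeta_*)\le Cr^{-4}V(\zeta_*)^{1/2}\int_{|\zeta|\le2R}V^{1/2}.$$
Since $R^4\sup_{|\zeta|\le R}V^{1/2}\le(2r)^4V(\zeta_*)^{1/2}$, this proves (4.4).

For $|\zeta|\le2R$, (4.3) yields
$$\mathbb EV(\zeta)^{1/2}\le\int_0^\infty\frac{C\sqrt hR}{\lambda/2+t^2}\,dt\le C\sqrt hR\lambda^{-1/2}.$$
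By (4.4) and Markov's inequality,
$$P\Big(\sup_{|\zeta|\le R}\log|F_z(\zeta)|>\lambda\Big)\le C\sqrt hR/\lambda .$$

Use this with $R=2^l/t$ and $\lambda=4^{l-1}$ for $l=0,1,\dots$. If none of these events occurs, then $\delta(z)\le t$. Hence $P(\delta(z)>t)\le C\sqrt h/t$. Multiply by $2t$ and integrate over $(0,1)$. □

**PROOF OF PROPOSITION 3.1.** Since $L\le1$, we may assume that $h$ is small. We may also assume that $A_1$ and $A_2$ are not both zero. Note that $N\ge h^{-1/2}$ and $T/N\ge h^{-1/2}$.

*Step 1: One wave packet.* Let $B$ be the operator on $\ell_2(\mathbb Z)$ defined by (3.1). Then
$$(B^\top x)(n)=\sum_sa_s((n+s)/T)\,x(n+s).$$
For $z=(u,\omega)$ put
$$x_z(n)=N^{-1/2}e^{-i\omega n}e^{-\xi^2/2},\qquad\xi=(n-uT)/N .$$
With $\alpha=2\pi kN/T$ and $\beta=s/N$, direct substitution gives
$$(B^\top x_z)(n)=x_z(n)\sum_{k,s}c_{ks}e^{2\pi iku-i\omega s}\exp(i\alpha\xi-\beta\xi+i\alpha\beta-\beta^2/2).$$
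The last exponential equals $\mathbb E\exp(i\alpha\zeta_1-i\beta\zeta_2)$, where
$$\zeta=(\xi+iG_1+G_2,\ -i\xi+G_1)$$
and $G_1,G_2$ are independent standard normal variables. If $\delta(z)<\infty$, we therefore have the exact formula
$$B^\top x_z=A(z)y_z,\qquad y_z(n)=N^{-1/2}e^{-i\omega n}\psi_z(\xi),\qquad\psi_z(\xi)=e^{-\xi^2/2}\,\mathbb EF_z(\zeta).\tag{4.5}$$

Suppose that $\delta=\delta(z)\le1/10$. We have
$$|F_z(\zeta)-1|\le9\delta|\zeta|e^{\delta^2|\zeta|^2}.$$
This follows from the Schwarz lemma for $|\zeta|\le1/\delta$ and from the definition of $\delta$ otherwise. Moreover $|\zeta|^2\le4(|\xi|^2+G_1^2+G_2^2)$, also for complex $\xi$. Hence $|\psi_z(\xi)-e^{-\xi^2/2}|\le C\delta e^{-(\operatorname{Re}\xi)^2/3}$ for $|\operatorname{Im}\xi|\le1$. By Cauchy's estimates, for real $\xi$,
$$|\psi_z(\xi)-e^{-\xi^2/2}|\le C\delta e^{-\xi^2/4},\qquad|\psi_z^{(j)}(\xi)|\le Ce^{-\xi^2/4},\quad j=0,1,2.\tag{4.6}$$

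*Step 2: Periodization.* Let $\tilde B$ be the $T\times T$ matrix obtained by reading the indices in (3.1) modulo $T$, and put $\tilde\Sigma=\tilde B\tilde B^\top$. The entries of $\tilde\Sigma$ and $\Sigma(A)$ agree when both indices lie in $(K_2,T-K_2]$. By Lemma 2.1(ii),
$$d^2(\tilde\Sigma_1,\tilde\Sigma_2)\le d^2(\Sigma(A_1),\Sigma(A_2))+4K_2.\tag{4.7}$$
Write $\tilde x(n)=\sum_{r\in\mathbb Z}x(n+rT)$. Since the $a_s$ have period one, $\tilde B^\top\tilde x_z=A(z)\tilde y_z$.

Let $z$ and $z'$ both satisfy (4.6). The inner product of $\tilde y_z$ and $\tilde y_{z'}$ is a sum over $r\in\mathbb Z$ of terms of modulus $N^{-1}|\sum_ne^{-i(\omega-\omega')n}\chi_r(n)|$, where
$$\chi_r(t)=\psi_z((t-uT)/N)\,\overline{\psi_{z'}((t+rT-u'T)/N)} .$$
Put $D_r=(u'-u-r)T/N$. By (4.6), the sum of $|\chi_r(n)|$ is at most $CNe^{-D_r^2/8}$, and the sum of the absolute second differences is at most $CN^{-1}e^{-D_r^2/8}$. Two summations by parts give
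$$|\langle\tilde y_z,\tilde y_{z'}\rangle|\le\frac{C\sum_re^{-D_r^2/8}}{1+N^2|\omega-\omega'|^2},\tag{4.8}$$
where $|\omega-\omega'|$ is the distance modulo $2\pi$.

The same estimate, without summation by parts, shows that $|\tilde y_z-\tilde x_z|\le C\delta(z)$. It also shows that $c\le|\tilde x_z|\le C$. Indeed, the term $r=0$ is of order one, and the other terms are negligible because $T/N$ is large.

*Step 3: A lattice of packets.* Let $n_1=\lceil T/N\rceil$ and $n_2=\lceil N\rceil$, so that $n_1n_2\ge T$. Consider the lattice of points
$$z_0+(l/n_1,\ 2\pi j/n_2),\qquad0\le l<n_1,\quad0\le j<n_2 .$$
Let $f_i$, $\delta_i$ and $\tilde y_{i,z}$ refer to $A_i$. Call a lattice point *good* if $\delta_1(z)\le1/10$ and $\delta_2(z)\le1/10$. At such a point $f_1(z)+f_2(z)>0$.

Let $F$ have the columns $\tilde x_z/(f_1(z)+f_2(z))^{1/2}$, for $z$ good. Then $F^*\tilde\Sigma_iF$ is the Gram matrix of the vectors $\tilde y_{i,z}$, each multiplied by a number of modulus at most one. By (4.8) its absolute row sums are bounded. Hence
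$$\|F^*(\tilde\Sigma_1+\tilde\Sigma_2)F\|\le C .$$
The diagonal entry of $F^*(\tilde\Sigma_2-\tilde\Sigma_1)F$ at $z$ equals
$$\frac{f_2|\tilde y_{2,z}|^2-f_1|\tilde y_{1,z}|^2}{f_1+f_2}=|\tilde x_z|^2\,\frac{f_2-f_1}{f_1+f_2}+O(\delta_1+\delta_2).$$
Apply Lemma 2.1(i), and use $\rho\le1$ at the points which are not good. Summing over the whole lattice, we obtain
$$\sum_z\rho^2(f_1(z),f_2(z))\le Cd^2(\tilde\Sigma_1,\tilde\Sigma_2)+C\sum_z\sum_{i=1}^2\min\{1,\delta_i^2(z)\}.$$
Average over a uniformly distributed $z_0$ and divide by $n_1n_2$. The assertion follows from Lemma 3.1, (4.7) and $K_2/T\le h$. □

**PROOF OF PROPOSITION 3.2.** Let $k=\lfloor K_1/2\rfloor$, $l=\lfloor K_2/4\rfloor$ and $\tau=2\pi kl/T$. Then $ch\le\tau\le h$. Put $x=2\pi kt/T$ and $y=l\omega$. Define a real operator $H$ on $\ell_2(\mathbb Z)$ by $H_{t,t+jl}=\gamma_j(x)$, where
$$\gamma_{\pm2}(x)=\pm1,\qquad\gamma_{\pm1}(x)=\mp2\cos(x\pm\tau/2),$$
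and all other entries are zero. Then $H^\top=-H$. Consequently the operators
$$B_1=(H+\sqrt\tau I)^2,\qquad B_2=H^2-\tau I$$
satisfy
$$B_1B_1^\top=(\tau I-H^2)^2=B_2B_2^\top .$$
They have degree at most $2k$ in time and lags at most $4l$. So their transfer functions $A_1,A_2$ belong to $\mathscr A(K_1,K_2)$, and $\Sigma(A_1)=\Sigma(A_2)$.

Now write $x=2\pi ku$. The transfer function of $H$ is
$$a(x,y)=\sum_j\gamma_j(x)e^{ijy}=i\eta(x,y)+O(\tau),\qquad\eta=4\sin y\,(\cos y-\cos x),$$
and the same expansion holds for the first derivatives. The transfer function of $H^2$ is
$$\sum_j\gamma_j(x)e^{ijy}a(x+j\tau,y)=a^2-i\tau\,\partial_xa\,\partial_ya+O(\tau^2)=a^2+i\tau b+O(\tau^2),$$
where $b=\partial_x\eta\,\partial_y\eta$.

Consider the strip on which $\pi/3\le x\le2\pi/3$ and $y=x+s\sqrt\tau$ with $1\le s\le2$. There $\eta=\sqrt\tau\,v$, with
$$v=-4s\sin^2x+O(\sqrt\tau),\qquad b=-16\sin^4x+O(\sqrt\tau).$$
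It follows that
$$A_1/\tau=1-v^2+i(2v+b)+O(\sqrt\tau),\qquad A_2/\tau=-1-v^2+ib+O(\sqrt\tau).$$
Hence $|A_1|^2-|A_2|^2=\tau^2\{4vb+O(\sqrt\tau)\}$, while $|A_1|^2+|A_2|^2\le C\tau^2$. For small $\tau$, we thus have $\rho(|A_1|^2,|A_2|^2)\ge c$ on the strip.

The strip has measure $c\sqrt\tau$, and the map $(u,\omega)\mapsto(x,y)$ modulo $2\pi$ preserves the uniform distribution. This proves the assertion. □

**PROOF OF THEOREM 3.1.** The model has $(2K_1+1)(2K_2+1)$ parameters and degree two. Part (i) follows from Theorem 2.1 and Proposition 3.1.

In (ii) we have $h\log T\le\sqrt h$, which gives the upper bound. The two transfer functions of Proposition 3.2 define the same Gaussian law, and $L(\hat f,f_1)+L(\hat f,f_2)\ge L(f_1,f_2)/2$. This gives the lower bound. □

**PROOF OF LEMMA 3.2.** Here the constants depend on $A$. Write $A_t=A(t/T,\cdot)$, and let $\|\cdot\|_V$ be the supremum norm plus the total variation in $\omega$. The assumptions give $\|A_t\|_V\le C$ and $\sum_t\|A_t-A_{t-s}\|_V\le C|s|$.

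Let $c_t(s)=(2\pi)^{-1}\int|A_t|^2e^{i\omega s}d\omega$. The difference $\Gamma_{t,t-s}-c_t(s)$ is a Fourier coefficient of $A_t(\bar A_{t-s}-\bar A_t)$. It vanishes for $s=0$ and is otherwise at most $C\|A_t-A_{t-s}\|_V/|s|$. The sum of its squares over all entries is therefore $O(\log T)$.

The symbol of the matrix $(c_t(t-t'))$ takes the values $P_t(\omega_j)$, where $P_t(\omega)=\sum_{s=t-T}^{t-1}c_t(s)e^{-i\omega s}$. Since $|c_t(s)|\le C/|s|$, we have
$$\|P_t-|A_t|^2\|_2^2\le C/\min\{t,T+1-t\},\qquad\|P_t'\|_2^2\le CT .$$
By the second bound, replacing $P_t$ with its step function causes a squared error $O(1/T)$. Average over $t$. Finally, by the bounded variation in $u$, replacing $t/T$ with $u$ causes a squared error $O(1/T)$. □

**PROOF OF THEOREM 3.2.** Here the constants depend on $\nu$ and $\kappa$. We condition on the starting values, so that $v$ is fixed. The model (3.3) has $3q+1+\#\Lambda$ parameters and degree at most $CT^2$. The weights are admissible because $\prod_i(1+i^{-2})<e^2$. Let $\mathscr R$ be $T$ times the expression in square brackets in the theorem.

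*Step 1: The covariance matrix.* Let $\Lambda=\{i\le2^T:\theta_i^2>\log(iT)/T\}$ and $g_\Lambda=\sum_{i\in\Lambda}\theta_i\mu_i$. For $i>2^T$ we have $\theta_i^2\le\kappa^{-2}\le C\log(iT)/T$. Hence
$$T\|g-g_\Lambda\|_2^2+\Delta_{q,\Lambda}\le C\mathscr R .$$
Let $H$ be the real symmetric part of $\operatorname{Op}(g_\Lambda)$. By Assumption 1(b),
$$\|H-\Gamma\|_F^2\le T\|g_\Lambda-\sigma_\Gamma\|_2^2\le C\mathscr R .$$

For $x\in\mathbb R$ and $y\in[\kappa,1/\kappa]$ we have $|\varphi(x)-y|\le C|x-y|+C/T$. Indeed, if $|x-y|\le\kappa/4$, then $\varphi(x)-x$ is exponentially small in $T$. Otherwise we use the boundedness of $\varphi$.

Put $\Gamma_0=\varphi(H)$. Let $(x_i,u_i)$ and $(y_j,u_j')$ be the eigenpairs of $H$ and $\Gamma$. Then
$$\|\Gamma_0-\Gamma\|_F^2=\sum_{i,j}(\varphi(x_i)-y_j)^2\langle u_i,u_j'\rangle^2\le C\mathscr R .$$
The same identity gives $\|\Gamma_0^{1/2}-\Gamma^{1/2}\|_F^2\le C\mathscr R$. Thus $Y=\Gamma_0^{1/2}(\varepsilon+e)$ with $\mathbb E|e|^2\le C\mathscr R$.

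So $X$ has the form (2.2), with $B=\Phi^{-1}[\Psi\Gamma_0^{1/2},v]$, innovations $(\varepsilon,1)$ and perturbation $(e,0)$. Moreover $\Sigma_0=BB^\top\in\mathscr M_{q,\Lambda}$. In the penalty we use the constant $C\nu$ of Lemma 2.2(iii) in place of $\nu$. Put $n=q+\hat q+1$ and $Z=d^2(\hat\Sigma,\Sigma_0)+n\log T$. Theorem 2.1 gives
$$\mathbb EZ\le C\mathscr R.\tag{4.9}$$

*Step 2: Removal of the filters.* Let $\mathscr C(w)$ be the circulant matrix with eigenvalue $w_j$ on the vector $(e^{i\omega_jt})_t$. The matrices $\Phi$ and $\Psi$ differ from their circulant versions by rank at most $q$. At the at most $2q$ frequencies where one of these circulants has eigenvalue zero, change both eigenvalues to one.

It follows that $\Phi^{-1}\Psi$ differs by rank at most $6q$ from an invertible circulant whose eigenvalues equal $r(\omega_j)$, with at most $2q$ exceptions. The same applies to the estimated filter. By Lemma 2.1(i) and (ii),
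$$d^2\big(\hat\Gamma,\ \mathscr C(w)\Gamma_0\mathscr C(w)^*\big)\le CZ,\tag{4.10}$$
where $w_j=W(\omega_j)$, $W=r/\hat r$, for all but at most $2n$ indices.

The eigenvalues of $\hat\Gamma$ and $\Gamma_0$ lie in $[\kappa/2,2/\kappa]$. On the span of the Fourier vectors with $|w_j|>4/\kappa$, the two quadratic forms in (4.10) therefore differ by a factor of at least four. The same holds on the span of those with $|w_j|<\kappa/4$. By Lemma 2.1(iii) with $\eta=1/2$, there are at most $CZ$ such indices.

Define $\tilde w$ and $\tilde W$ from $w$ and $W$ by setting to zero all values whose modulus lies outside $[\kappa/4,4/\kappa]$. Lemma 2.1(ii) and then Lemma 2.1(i) give
$$\|\hat\Gamma-\mathscr C(\tilde w)\Gamma_0\mathscr C(\tilde w)^*\|_F^2\le CZ.\tag{4.11}$$

Each of $|W|^2$, $\operatorname{Re}W$ and $\operatorname{Im}W$ is a ratio of trigonometric polynomials of degree at most $Cn$. It is therefore constant or takes each value at most $Cn$ times. Hence $\tilde W$ and the cyclic sequence $\tilde w$ have total variation at most $Cn$. Regarding $\tilde w$ as a step function, we get $\|\tilde w-\tilde W\|_2^2\le Cn/T$. In particular, the set $\{\tilde W=0\}$ has measure at most $CZ/T$.

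*Step 3: The symbol.* Let $G=\operatorname{Op}(g)$. By Step 1 and Assumption 1(b),
$$\|\Gamma_0-G\|_F^2\le C\mathscr R,\qquad\|\sigma_G-g\|_2^2\le C\log(T)/T .$$
In the Fourier basis, the entry $(j+k,j)$ of $G$ is $T^{-1}\sum_t\sigma_G(t/T,\omega_j)e^{-i\omega_kt}$. By the bounded variation in $u$, it is at most $C/|k|$ for $0<|k|\le T/2$. Thus
$$\|\mathscr C(\tilde w)G-G\mathscr C(\tilde w)\|_F^2\le C\sum_{0<|k|\le T/2}k^{-2}\sum_j|\tilde w_{j+k}-\tilde w_j|^2\le Cn\log T .$$
The symbol of $G\mathscr C(|\tilde w|^2)$ is $\sigma_G|\tilde w|^2$. Together with (4.11), this yields
$$\|\sigma_{\hat\Gamma}-g|\tilde W|^2\|_2^2\le C(Z+\mathscr R)/T .$$

Almost everywhere on $\{\tilde W\ne0\}$ we have $g|W|^2\ge\kappa^3/16$, and so
$$\rho(\hat f,f)=\rho\big((\operatorname{Re}\sigma_{\hat\Gamma})_+,\ g|W|^2\big)\le C\big|\sigma_{\hat\Gamma}-g|\tilde W|^2\big| .$$
On the complement we use $\rho\le1$. Hence $L(\hat f,f)\le C(Z+\mathscr R)/T$, and (4.9) completes the proof. □

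**PROOF OF COROLLARY 3.1.** Take $J=\lceil\gamma^{-1}\log_2T\rceil$. By (3.4), the levels with $j_1+j_2>J$ contribute $O(1/T)$ to the sum in Theorem 3.2. On the other levels $\log(iT)=O(\log T)$, and the first bound in (3.4) applies with $\eta$ of order $\log(T)/T$. □
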